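\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed,booktabs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\T}{\mathcal{T}}

\title{The Price of Independent Masks in Coordinatewise Sparsified SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study distributed optimization in which each of $P$ nodes sends an independently drawn fraction $q\le 1/4$ of the coordinates per iteration. As in the work of Murata and Suzuki, the gradients have bounded total variance and only the average objective is assumed smooth. We consider methods that query a common, bounded iterate and treat each coordinate separately at the nodes, with arbitrary memory. For nonconvex problems in high dimension, we determine the compression term of the iteration complexity up to a constant. It is $(N/q)\log(1+\bar s)$, where $N$ is the iteration count of gradient descent and $\bar s$ is the critical batch size per node, clipped to $[1/P,P]$. For convex and strongly convex problems we prove corresponding bounds, with a loss in the batch size that is polylogarithmic in the problem parameters and the iterate bound. For small accuracy $\varepsilon\le P^{-2}$, this determines in all three cases the order of the smallest $q$ that preserves the rate of uncompressed SGD. In that regime independent masks need $\Omega(\log P)$ times more communication than a mask shared by all nodes.
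\end{abstract}

\section{Introduction}
Parallel stochastic gradient descent (SGD) divides the sampling work among $P$ nodes, but each node must send a $d$-dimensional vector in every iteration. {\it Sparsification} reduces this to $k=qd$ coordinates. With {\it error feedback}, the resulting error enters only the lower order terms of the convergence rate \cite{stich18}. These terms decide how small $q$ can be.

Murata and Suzuki \cite{ms} studied this question for random coordinate sets, or {\it masks}, drawn independently by the nodes. They assume smoothness of the average objective $F$ and a bound $\V$ on the total gradient variance. The local functions need not be smooth or convex. Independence lets the compression errors of the nodes average out, and they show that Nesterov's acceleration reduces the remaining error further.

Their nonconvex bounds follow a simple pattern. Vanilla SGD needs $O(N+Ns)$ iterations to reach $\E\|\nabla F\|^2\le\varepsilon$, where $N=L\Delta/\varepsilon$ and $s=\V/(P\varepsilon)$. The noise-dependent compression term is
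\[
\frac Nq\,s\ \ \text{(no error feedback)},\qquad
\frac Nq\,s^{1/2}\ \ \text{(S-SGD-EF)},\qquad
\frac Nq\,s^{1/4}\ \ \text{(Reg-S-SNAG-EF)}.
\]
We ask where this sequence ends when the nodes may use any number of memories and any feedback rule within each coordinate.

\paragraph*{Main contribution}
We prove upper and lower bounds for {\it coordinatewise methods} (Definition \ref{def:method}), a class that contains the algorithms of \cite{ms}. For nonconvex problems with $s\ge1$ the answer is as follows.
\begin{framed}
\noindent The factor $s^{1/4}$ can be replaced by $\log(1+\min\{s,P\})$. In high dimension, no coordinatewise method with bounded iterates and independent masks attains a smaller order. With a shared mask the factor is $O(1)$.
\end{framed}
So for large $s$ and $P$, independence is harmful in the worst case. A node must then send more coordinates in total than it would under uncompressed mini-batch SGD. The same logarithm appears for convex and strongly convex $F$. Table \ref{tab} gives the resulting optimal densities.

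\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
 & general convex & strongly convex & nonconvex\\
\midrule
S-SGD-EF \cite{ms} & $\sqrt{P\varepsilon}$ & $\sqrt{P\varepsilon}$ & $\sqrt{P\varepsilon}$\\
(Reg-)S-SNAG-EF \cite{ms} & $P^{3/4}\varepsilon$ & $\mu^{1/4}(P\varepsilon)^{3/4}$ & $(P\varepsilon)^{3/4}$\\
Necessary and sufficient & $P\varepsilon^{3/2}\log P$ & $P\sqrt\mu\,\varepsilon\log(1/\varepsilon)\log P$ & $P\varepsilon\log P$\\
\bottomrule
\end{tabular}
\caption{Order of the density $q=k/d$ that preserves the rate of vanilla SGD, for $P\ge2$, small $\mu$, small $\varepsilon\le P^{-2}$ and all other parameters equal to one. The first two rows come from the noise-dependent compression terms of \cite{ms}; their other terms may require more. The last row concerns coordinatewise methods with independent masks and bounded iterates in high dimension (Corollary \ref{cor}).}
\label{tab}
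\end{table}

\paragraph*{Related Work}
Huang et al.\ \cite{huang} and He et al.\ \cite{neolithic} proved lower bounds of order $N/q$, where $N$ is the uncompressed deterministic complexity. These bounds concern zero-respecting algorithms and use masks shared by the nodes. Their algorithm NEOLITHIC nearly attains them for smooth local functions by spending several communication rounds on each gradient. Our upper bound uses the same device, as does Shadowheart SGD \cite{shadowheart}.

The closest lower bound for independent masks is that of He, Huang and Yuan \cite{hhy}. For smooth convex local functions and linear-span methods, they show that the main compression term is $N/(q\sqrt P)$, so independence helps. Tyurin \cite{tyurin} gives lower bounds for identical nonconvex objectives, in which the uplink terms also decrease with $P$. To our knowledge, no earlier lower bound exceeds $1/q$ times the deterministic complexity by an unbounded factor. Recent algorithms with improved compression terms \cite{adef,iosub} rely on smoothness of the local functions, which \cite{ms} does not assume. Stich \cite{stich20} observed that shared linear compressors are insensitive to heterogeneity.

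Our instances borrow the chain structure of \cite{nesterov,carmon}, the hiding of directions behind flat regions from \cite{ws}, and the idea of confining the variance to the front of the chain from \cite{arjevani}. We lock each link with additive secret sharing, a standard cryptographic tool also used in secure aggregation \cite{bonawitz}. The main difficulty is to do this with a convex $F$. The next link must open only when the secret is known, yet until then $F$ must be affine in the secret so that it can be split into shares.

\section{Notation and Assumptions}
We write $\|\cdot\|$ for the Euclidean norm, $[m]=\{1,\dots,m\}$ and $u_+=\max\{u,0\}$. The symbols $O,\Omega,\Theta$ hide absolute constants only. Node $p\in[P]$ holds finitely many differentiable functions $f_{i,p}:\R^d\to\R$. The objective is $F=\frac1P\sum_p\E_i f_{i,p}$, where $i$ is uniform. We always make the following assumptions, which are those of \cite{ms}.

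\begin{assump} $F$ has a minimizer $x_*$.\end{assump}
\begin{assump} $\nabla F$ is $L$-Lipschitz.\end{assump}
\begin{assump}\label{as:var} $\frac1P\sum_p\E_i\|\nabla f_{i,p}(x)-\nabla F(x)\|^2\le\V$ for all $x\in\R^d$, where $\V>0$.\end{assump}

We consider three classes, each with three associated numbers $N,M,r$.
\begin{center}
\begin{tabular}{llccc}
\toprule
class of $F$ & initial condition & $N$ & $M$ & $r$\\
\midrule
general convex & $\|x_*\|\le R$ & $\sqrt{LR^2/\varepsilon}$ & $\V R^2/(P\varepsilon^2)$ & $1$\\
$\mu$-strongly convex & $F(0)-F(x_*)\le\Delta$ & $\sqrt{L/\mu}$ & $\V/(P\mu\varepsilon)$ & $\lceil\log_2(\Delta/\varepsilon)\rceil$\\
nonconvex & $F(0)-F(x_*)\le\Delta$ & $L\Delta/\varepsilon$ & $\V L\Delta/(P\varepsilon^2)$ & $1$\\
\bottomrule
\end{tabular}
\end{center}
A method {\it solves} a convex class if $\E F(x_{\rm out})-F(x_*)\le\varepsilon$ on every instance. For the nonconvex class we require $\E\|\nabla F(x_{\rm out})\|^2\le\varepsilon$. We assume $N\ge1$. In the strongly convex case we also assume $\Delta\ge2\varepsilon$ and put $R^2=\Delta/\mu$.

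The number $M$ is the statistical term in the complexity of vanilla SGD, and $s=M/N$ is the critical batch size per node. For $u>0$ define
\[
\bar u=\min\{\max\{u,1/P\},P\},\qquad
\theta(u)=1+\frac{\log(1+\bar u)}{q},\qquad
\T(u)=N\sum_{l=0}^{r-1}\theta(2^{-l}u).
\]
The function $\theta$ is nondecreasing and satisfies
\begin{equation}\label{eq:theta}
\theta(Cu)\le C\theta(u)\quad(C\ge1),\qquad \theta(\sqrt u)\ge\theta(u)/2 .
\end{equation}

\section{Algorithm Class and Proposed Algorithm}
{\bf Sparsification}\quad A {\it sparsifier of density $q$} is the law of a random mask $S\subseteq[d]$ with $\Pr[j\in S]=q$ for every $j$. Throughout, $0<q\le1/4$. The operator RandComp of \cite{ms} uses a uniform subset of size $k=qd$. Our results hold for every sparsifier, and the lower bounds need only $\Pr[j\in S]\le q$.

\begin{defn}\label{def:method}
In iteration $t$ of a {\it coordinatewise method}, a point $x_t$ is computed from the earlier broadcasts and a public random seed. Each node $p$ then does the following.
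\begin{enumerate}
\item It draws a fresh index $i$ and computes $g_{t,p}=\nabla f_{i,p}(x_t)$.
\item It draws a mask $S_{t,p}$, independently of everything else, and broadcasts it.
\item For each $j\in S_{t,p}$, it broadcasts an arbitrary function of the public information and the $j$-th entries of $g_{1,p},\dots,g_{t,p}$.
\end{enumerate}
After $T$ iterations the output is $x_{T+1}$. The method has {\it radius $\rho$} on a class if, on every instance, $\max_{t\le T+1}\|x_t\|\le\rho$ with probability at least $9/10$.
\end{defn}

All maps are measurable. There is no span or zero-respecting condition and no limit on memory or precision.

\begin{rem}[Scope]
The algorithms of \cite{ms} are coordinatewise; for S-SNAG-EF, take the union of its two masks. For fixed $q$, $T$ and step sizes, the second moments of their iterates are bounded independently of $d$, so they have a radius independent of $d$. If the mask is $[d]$ with probability $q$ and empty otherwise, as under random node participation, a selected node may disclose all its gradients. Step 3 is then no restriction. For RandComp some restriction is needed: a node that may put unrelated entries into the selected slots can send a whole vector in $\lceil d/k\rceil$ iterations.
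\end{rem}

\noindent{\bf Retransmission}\quad Our algorithm holds the iterate fixed while one gradient estimate is assembled. There are two ways to make the estimate unbiased, and the batch size decides which to use.

\begin{framed}
\noindent{\bf Algorithm 1:} RepGrad$(x,u)$
\begin{enumerate}
\item For $\lceil u\rceil$ iterations, each node $p$ samples gradients at $x$. Let $g_p$ be their mean.
\item For $\tau$ further iterations, node $p$ sends the entries of $g_p$ selected by its masks. Here $\tau=\lceil q^{-1}\log(1+\bar u)\rceil$ if $u\le P$, and $\tau=\lceil q^{-1}\log(2P)\rceil$ otherwise.
\item Let $I_{p,j}$ indicate that node $p$ sent entry $j$, and let $\pi=1-(1-q)^\tau$. Return $G$, where
\[
G_j=\frac1P\sum_p\frac{I_{p,j}}{\pi}(g_p)_j\quad(u\le P),\qquad
G_j=\frac{\prod_pI_{p,j}}{\pi^P}\cdot\frac1P\sum_p(g_p)_j\quad(u>P).
\]
\end{enumerate}
\end{framed}

\noindent{\bf Acceleration}\quad For convex problems we pass this estimate to Nesterov's method. Put $\alpha_i=i/(16L)$ and $A_i=\alpha_1+\dots+\alpha_i$, with $A_0=0$.

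\begin{framed}
\noindent{\bf Algorithm 2:} S-SNAG-R$(x_{\rm in},u,K)$

\noindent Set $y_0=z_0=x_{\rm in}$. For $i=1,\dots,K$ compute
\[
x_i=\frac{A_{i-1}y_{i-1}+\alpha_iz_{i-1}}{A_i},\quad G_i=\text{RepGrad}(x_i,u),\quad
y_i=x_i-\frac{G_i}{2L},\quad z_i=z_{i-1}-\alpha_iG_i .
\]
Return $y_K$.
\end{framed}

The full method starts at $0$ and calls Algorithm 2 for $l=r-1,\dots,0$, with $u=16\cdot2^{-l}s$ and $K=\lceil12N\rceil$. Each call starts at the previous output.

\section{Convergence Analysis and Lower Bounds}
This section treats the two convex classes. The upper bounds are proved in Appendix \ref{app:upper} and the lower bounds in Appendix \ref{app:lower}.

\begin{prop}\label{prop:rep}
RepGrad$(x,u)$ takes at most $u+2\theta(u)$ iterations and satisfies
\[
\E G=\nabla F(x),\qquad \E\|G\|^2\le2\|\nabla F(x)\|^2+\frac{2\V}{Pu}.
\]
\end{prop}

\begin{thm}[Convex upper bound]\label{thm:upper}
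For each convex class and every sparsifier, the above method solves the class in $O(M+\T(s))$ iterations and has radius $O(\sqrt NR)$. If every node holds a single function, one sample suffices in step 1 of Algorithm 1, and the count becomes $O(\T(s))$.
\end{thm}

\begin{thm}[Convex lower bound]\label{thm:lower}
Consider either convex class. Let $N$ exceed a sufficiently large absolute constant, and in the strongly convex case let $\Delta/\varepsilon$ do so too. For $\rho>0$ put
\[
\Lambda=\min\{Nr,\ \log^2(3+NL\rho^2/\varepsilon)\}.
\]
For all sufficiently large $d$ and every sparsifier of density $q$, a coordinatewise method of radius $\rho$ that solves the class needs $\Omega(\T(s/\Lambda))$ iterations. This holds even if every node holds a single function.
\end{thm}

\begin{rem}
By \eqref{eq:theta}, $\T(s/\Lambda)\ge\T(s)/\Lambda$ always. If $s\ge\Lambda^2$, then $\theta(2^{-l}s/\Lambda)\ge\theta(4^{-l}s)/2$ and hence $\T(s/\Lambda)\ge\T(s)/4$. The compression terms of the two theorems then agree up to a constant. At the radius of Theorem \ref{thm:upper}, $\Lambda=O(\log^2N)$ for general convex problems and $\Lambda=O(\log^2(N\Delta/\varepsilon))$ for strongly convex ones. The required dimension is polynomial in $N$, $r$, $1/q$, $\log P$ and $L\rho^2/\varepsilon$.
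\end{rem}

\noindent{\bf Why a logarithm appears}\quad Each link of the hard instance is locked by random signs. Every sign is the average of shares held by $m$ nodes, and one missing share usually hides it. The variance bound allows $m$ to be a power of $\min\{s/\Lambda,P\}$. With independent masks, hearing from all $m$ nodes takes about $q^{-1}\log m$ iterations. The waiting periods of different links cannot overlap, because the shares of a link affect no gradient until the previous link is unlocked.

\section{Extension to Nonconvex Cases}
For nonconvex $F$, start at $0$ and take $K=\lceil12N\rceil$ steps $x\leftarrow x-\text{RepGrad}(x,16s)/(2L)$. Return one of the $K$ queried points uniformly at random. We call this method S-SGD-R. Here the lower bound has no loss $\Lambda$.

\begin{thm}[General nonconvex]\label{thm:nc}
S-SGD-R solves the nonconvex class in $O(M+\T(s))$ iterations and has radius $O(N\sqrt\varepsilon/L)$, where
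\[
\T(s)=\frac{L\Delta}{\varepsilon}\Big(1+\frac{\log(1+\bar s)}{q}\Big),\qquad s=\frac{\V}{P\varepsilon}.
\]
As in Theorem \ref{thm:upper}, $M$ can be dropped if every node holds a single function.

Conversely, let $N$ exceed a sufficiently large absolute constant and let $\rho>0$. For all sufficiently large $d$ and every sparsifier of density $q$, a coordinatewise method of radius $\rho$ that solves the class needs $\Omega(\T(s))$ iterations, even if every node holds a single function.
\end{thm}

\begin{rem}[Independent versus shared masks]
Suppose that all nodes use the same mask. After $\lceil1/q\rceil$ iterations, a given coordinate has arrived from all nodes with probability at least $1/2$. The second estimator of Algorithm 1, normalized by this probability, then gives $O(M+Nr/q)$ iterations in all three classes by the same proofs. For nonconvex problems with $s\ge P\ge2$, independent masks instead force $\Omega(Nq^{-1}\log P)$ iterations. This amounts to $\Omega(dN\log P)$ selected coordinates per node, whereas uncompressed mini-batch SGD sends $O(dN)$.
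\end{rem}

\begin{cor}\label{cor}
Let $L=\V=1$, and let the bound in the initial condition be $1$. Let $P\ge2$ and $\varepsilon\le P^{-2}$, with $\varepsilon$ and $\mu$ below a small absolute constant. Let $q_*$ be the entry for the class in the last row of Table \ref{tab}. If $q\ge q_*$, our methods solve the class in $O(M)$ iterations. Conversely, fix $q$ and $\rho$. If coordinatewise methods of density $q$ and radius $\rho$ solve the class in $O(M)$ iterations in arbitrarily large dimensions, then $q=\Omega(q_*)$.
\end{cor}

\section{Conclusion}
Under the assumptions of \cite{ms}, the polynomial dependence of the compression term on the noise can be reduced to a logarithm. For coordinatewise methods with independent masks and bounded iterates, this logarithm is necessary in high dimension. For convex problems with $s<\Lambda^2$, a gap of at most $O(\Lambda)$ remains in the compression term. Our lower bounds do not cover private query points or data-dependent masks such as top-$k$. They also use the freedom, allowed in \cite{ms}, to choose local functions that are not convex or $L$-smooth.

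\begin{thebibliography}{99}
\bibitem{ms} T. Murata and T. Suzuki. Accelerated sparsified SGD with error feedback. arXiv:1905.12224, 2019.
\bibitem{stich18} S. U. Stich, J.-B. Cordonnier and M. Jaggi. Sparsified SGD with memory. NeurIPS, 2018.
\bibitem{huang} X. Huang, Y. Chen, W. Yin and K. Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. arXiv:2206.03665, 2022.
\bibitem{neolithic} Y. He, X. Huang, Y. Chen, W. Yin and K. Yuan. Lower bounds and accelerated algorithms in distributed stochastic optimization with communication compression. arXiv:2305.07612, 2023.
\bibitem{shadowheart} A. Tyurin, M. Pozzi, I. Ilin and P. Richt\'arik. Shadowheart SGD: Distributed asynchronous SGD with optimal time complexity under arbitrary computation and communication heterogeneity. arXiv:2402.04785, 2024.
\bibitem{hhy} Y. He, X. Huang and K. Yuan. Unbiased compression saves communication in distributed optimization: When and how much? arXiv:2305.16297, 2023.
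\bibitem{tyurin} A. Tyurin. Proving the limited scalability of centralized distributed optimization via a new lower bound construction. arXiv:2506.23836, 2025.
\bibitem{adef} Y. Gao, A. Rodomanov, J. Rack and S. U. Stich. Accelerated distributed optimization with compression and error feedback. arXiv:2503.08427, 2025.
\bibitem{iosub} R. Iosub and K. Y. Levy. Do compress, feel uncompressed: Aggressive communication compression via double momentum. arXiv:2612.32490, 2026.
\bibitem{stich20} S. U. Stich. On communication compression for distributed optimization on heterogeneous data. arXiv:2009.02388, 2020.
\bibitem{nesterov} Y. Nesterov. {\it Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{carmon} Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. {\it Mathematical Programming}, 2020.
\bibitem{ws} B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.
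\bibitem{arjevani} Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. {\it Mathematical Programming}, 2023.
\bibitem{bonawitz} K. Bonawitz et al. Practical secure aggregation for privacy-preserving machine learning. CCS, 2017.
\bibitem{vaswani} S. Vaswani, F. Bach and M. Schmidt. Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron. AISTATS, 2019.
\end{thebibliography}

\appendix
\section{Analysis of S-SNAG-R and S-SGD-R}\label{app:upper}
\subsection{Analysis of $\E\|G\|^2$}
\begin{proof}[Proof of Proposition \ref{prop:rep}]
The iteration count follows from $\log(2P)\le2\log(1+P)$. Let $g=\frac1P\sum_pg_p$. Assumption \ref{as:var} gives
\[
\E g=\nabla F(x),\qquad \E\|g\|^2\le\|\nabla F(x)\|^2+\frac{\V}{Pu},\qquad
\frac1P\sum_p\E\|g_p\|^2\le\|\nabla F(x)\|^2+\V .
\]
If every node holds a single function, these hold with one sample. For fixed $j$, the $I_{p,j}$ are independent with mean $\pi$. So both estimators have conditional mean $g$.

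Let $u\le P$. Then $1-\pi\le1/(1+\bar u)$, and
\[
\E\|G-g\|^2=\frac{1-\pi}{\pi P^2}\sum_p\E\|g_p\|^2\le\frac{\|\nabla F(x)\|^2+\V}{P\bar u}.
\]
The claim follows from $\bar u=\max\{u,1/P\}$. If $u>P$, then $\pi^P\ge1-P(1-\pi)\ge1/2$, so $\E\|G\|^2=\pi^{-P}\E\|g\|^2\le2\E\|g\|^2$.
\end{proof}

Write $\sigma^2=2\V/(Pu)$. Smoothness and Proposition \ref{prop:rep} give
\begin{equation}\label{eq:descent}
\E F\Big(x-\frac G{2L}\Big)\le F(x)-\frac{\|\nabla F(x)\|^2}{4L}+\frac{\sigma^2}{8L}.
\end{equation}

\subsection{Analysis for Convex Cases}
The following is the usual argument for acceleration under a growth condition; compare \cite{vaswani}.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Consider one call of Algorithm 2. Let $F_*=F(x_*)$, $g_i=\nabla F(x_i)$ and $D=\E\|x_{\rm in}-x_*\|^2$. By convexity and the definition of $x_i$,
\[
A_i(F(x_i)-F_*)\le A_{i-1}(F(y_{i-1})-F_*)+\alpha_i\langle g_i,z_{i-1}-x_*\rangle .
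\]
Conditionally on the past,
\[
\tfrac12\E\|z_i-x_*\|^2\le\tfrac12\|z_{i-1}-x_*\|^2-\alpha_i\langle g_i,z_{i-1}-x_*\rangle+\alpha_i^2(\|g_i\|^2+\sigma^2/2).
\]
Put $\Phi_i=\E[A_i(F(y_i)-F_*)+\frac12\|z_i-x_*\|^2]$. We have $A_i=i(i+1)/(32L)$ and $\alpha_i^2\le A_i/(8L)$. Adding the two inequalities to $A_i$ times \eqref{eq:descent} gives
\[
\Phi_i\le\Phi_{i-1}-\frac{A_i}{8L}\E\|g_i\|^2+\frac{A_i\sigma^2}{4L}.
\]
Summing over $i$ yields
\begin{equation}\label{eq:acc}
\E F(y_K)-F_*\le\frac{16LD}{K^2}+\frac{K\sigma^2}{4L},\qquad
\sum_i\alpha_i^2\E\|G_i\|^2=O\Big(D+\frac{K^3\sigma^2}{L^2}\Big).
\end{equation}

In both convex classes $s=N\V/(PL\varepsilon)$, so call $l$ has $\sigma^2=2^lL\varepsilon/(8N)$. Suppose that it starts with $D\le2^{l+2}N^2\varepsilon/L$. As $12N\le K\le13N$, it ends with expected gap at most $(4/9+13/32)2^l\varepsilon\le2^l\varepsilon$. In the general convex class the supposition holds because $R^2=N^2\varepsilon/L$. In the strongly convex class it holds by induction, since call $l$ starts with expected gap at most $2^{l+1}\varepsilon$. The number of iterations is $\sum_lO(N2^{-l}s+N\theta(2^{-l}s))=O(M+\T(s))$. The term $M$ comes only from the mini-batches.

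All points of a call lie within $\sum_i(\alpha_i+\frac1{2L})\|G_i\|\le9\sum_i\alpha_i\|G_i\|$ of its starting point. By Cauchy--Schwarz and \eqref{eq:acc}, this has expectation $O(\sqrt{2^lN^3\varepsilon/L})$. The sum over $l$ is $O(\sqrt NR)$, and Markov's inequality gives the radius.
\end{proof}

\subsection{Analysis for Nonconvex Cases}
\begin{proof}[Proof of the upper bound in Theorem \ref{thm:nc}]
Here $\sigma^2=\varepsilon/8$. Summing \eqref{eq:descent} gives $\E\|\nabla F(x_{\rm out})\|^2\le4L\Delta/K+\sigma^2/2\le\varepsilon$. The iteration count follows from Proposition \ref{prop:rep}. The average of $\E\|G\|^2$ over the steps is $O(\varepsilon)$. Hence the expected path length is $O(N\sqrt\varepsilon/L)$, which gives the radius.
\end{proof}

\section{Analysis of the Lower Bounds}\label{app:lower}
From now on node $p$ holds one function $f_p$. The auxiliary notation of Appendix \ref{app:upper} is no longer in use.

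\subsection{Analysis of Locked Chains}
\begin{lem}[Sharing a sign]\label{lem:share}
There is an absolute constant $c_0\in(0,1)$ with the following property. For every $u>0$ there are a joint law of a uniform sign $v$ and real shares $a_1,\dots,a_P$, constants $A_1,\dots,A_P$, and a nonempty family of {\rm blind} subsets of $[P]$, closed under taking subsets, such that:
\begin{enumerate}
\item[(i)] $\frac1P\sum_pa_p=v$, $|a_p-v|\le A_p$ and $\frac1P\sum_pA_p^2\le Pu$.
\item[(ii)] Every blind set is contained in a set $E$ for which, with probability at least $3/4$, the conditional law of $v$ given $(a_p)_{p\in E}$ is uniform.
\item[(iii)] If $0\le t\le c_0q^{-1}\log(1+\bar u)$, a random set that contains each node independently with probability at most $1-(1-2q)^t$ is blind with probability at least $15/16$. Here $t$ is an integer.
\end{enumerate}
\end{lem}
\begin{proof}
Choose $u_0\ge1$ such that $\lfloor\sqrt{u/42}\rfloor\ge3(1+u)^{1/4}$ for all $u>u_0$. Put $c_0=1/(32(1+u_0))$.

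Suppose $\bar u\le u_0$. Let $m=\lceil1/\bar u\rceil\le P$. Set $a_p=Pv/m$ for $p\le m$ and $a_p=0$ otherwise. With $A_p=|a_p-v|$ we get $\frac1P\sum_pA_p^2=P/m-1$. This is zero if $u\le1/P$, and at most $P\bar u\le Pu$ otherwise. Call a set blind if it is disjoint from $[m]$. Then (ii) is clear. The failure probability in (iii) is at most $2qtm\le2c_0(1+\bar u)\le1/16$.

Suppose $\bar u>u_0$. Let $m=\lfloor\sqrt{\bar u/42}\rfloor\le P$. Draw $b_1,\dots,b_{m-1}$ uniformly from $[-4,4]$, independently of each other and of $v$, and put $b_m=v-\sum_{p<m}b_p$. Set $a_p=Pb_p$ for $p\le m$ and $a_p=0$ otherwise. We may take $A_p=5P$ for $p<m$, $A_m=4mP$ and $A_p=1$ for $p>m$. Then
\[
\frac1P\sum_pA_p^2\le25mP+16m^2P+1\le42m^2P\le Pu .
\]
Call a set blind if it misses some $p\le m$, and take $E=[P]\setminus\{p\}$ in (ii). If $p=m$, the observed shares are independent of $v$. If $p<m$, they are equivalent to $v-b_p$ together with variables independent of $(v,b_p)$. The conditional law of $v$ is then uniform when $|v-b_p|\le3$, which has probability $3/4$. Finally, $(1-2q)^t\ge e^{-4qt}\ge(1+\bar u)^{-1/4}$. So the failure probability in (iii) is at most $\exp(-m(1+\bar u)^{-1/4})\le e^{-3}<1/16$.
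\end{proof}

Fix an integer $J$, a positive multiple $n$ of $16$, and numbers $s_1,\dots,s_J>0$. Draw $J(n+1)$ positions from $[d]$ uniformly without replacement. Name the corresponding coordinates of $x$ as $w_j$ and $y_j=(y_{j,i})_{i\in[n]}$, for $j\in[J]$. We call $(w_j,y_j)$ {\it block $j$}. Independently for every $(j,i)$, draw a sign $v_{j,i}$ and shares $a_{p,j,i}$ from Lemma \ref{lem:share} with $u=s_j$. Let $A_{p,j}$ be the associated constants.

Block $j$ is {\it idle} at $x$ if all its coordinates have absolute value less than $1/\sqrt n$. It is {\it locked} at $x$ if $v_{j,i}y_{j,i}\le0$ for at least $n/8$ indices $i$. A point $x$ is {\it at level $j$} if $\|x\|\le\rho$, block $j$ is locked and all later blocks are idle.

\begin{defn}
An instance $(f_p)_p$ built from these random data is a {\it locked chain} if, for every $j$ and $p$ and every $x$ at level $j$,
\begin{equation}\label{eq:chain}
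\nabla f_p(x)=\Psi_{p,j}(x)+\sum_{i=1}^na_{p,j,i}\nabla_x\,o_j(w_j,y_{j,i}).
\end{equation}
Here $o_j:\R^2\to\R$ is nonrandom. The map $\Psi_{p,j}:\R^d\to\R^d$ is determined by the positions of blocks $1,\dots,j$ and by the signs and shares of blocks $1,\dots,j-1$.
\end{defn}

\begin{prop}\label{prop:chain}
Let $J_0<J$, and suppose that
\[
T+1\le\frac{c_0}4\sum_{j\le J_0}\theta(s_j),\qquad n\ge160\log(40(T+1)),\qquad d\ge J(n+1)\big(1+20n\rho^2(T+1)\big).
\]
Run a coordinatewise method for $T$ iterations on a locked chain, and suppose it has radius $\rho$ on every realization. With probability at least $1/2$, all blocks $j>J_0$ are idle at the output.
\end{prop}
\begin{proof}
{\it Epochs.} Draw the masks for all times in advance, and divide time into consecutive epochs as follows. During epoch $j$, let $E_i$ be the set of nodes whose masks have contained the position of $w_j$ or of $y_{j,i}$ since the epoch began. The epoch ends with the first iteration after which more than half of $E_1,\dots,E_n$ are not blind. Thus at least $n/2$ of these sets are blind whenever a point of epoch $j$ is chosen.

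Let $\tau_j$ be the length of epoch $j$, taken to be infinite if the epoch never starts or never ends. Let $t_j=\lfloor c_0q^{-1}\log(1+\bar s_j)\rfloor$. Given the positions, the end of epoch $j-1$ is a stopping time for the masks, so the later masks are fresh. Lemma \ref{lem:share}(iii) and Markov's inequality give $\Pr[\tau_j\le t_j]\le1/8$.

Put $W=\sum_{j\le J_0}(1+t_j)$. Since $1+t_j\ge c_0\theta(s_j)/2$, we have $W/2\ge T+1$. The sum $\sum_{j\le J_0}(1+t_j)\mathbf 1[\tau_j\le t_j]$ has mean at most $W/8$. With probability at least $3/4$ it is at most $W/2$, and then $\sum_{j\le J_0}\tau_j\ge W/2$. In that case time $T+1$ lies in one of the first $J_0$ epochs.

{\it An ideal run.} Run the method during these $J_0$ epochs with the same masks and seed, but with two changes. Replace any point of norm above $\rho$ by $0$. In epoch $j$, replace $\nabla f_p$ by the right side of \eqref{eq:chain}. We show that, with probability at least $9/10$, every $x_t$ of this run with $t\le T+1$ is at the level of its epoch.

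Fix $t$ and $j$. Condition on the masks, the seed, the positions of blocks $1,\dots,j$, and the signs and shares of blocks $1,\dots,j-1$. These determine whether $t$ lies in epoch $j$; suppose it does. They also determine the sets $E_i$ just before iteration $t$. In \eqref{eq:chain}, the share $a_{p,j,i}$ affects only the entries at $w_j$ and $y_{j,i}$ of node $p$. Earlier epochs do not involve it at all. By Definition \ref{def:method} and induction over the iterations, $x_t$ is therefore a function of the shares $(a_{p,j,i})_{i\in[n],\,p\in E_i}$.

In particular, $x_t$ is conditionally independent of the positions of the later blocks. It has at most $n\rho^2$ entries of absolute value at least $1/\sqrt n$. So some later block fails to be idle with probability at most
\[
\frac{J(n+1)\,n\rho^2}{d-J(n+1)}\le\frac1{20(T+1)}.
\]

Next choose $n/2$ indices with blind $E_i$, and enlarge these sets as in Lemma \ref{lem:share}(ii). Reveal the shares in all $n$ resulting sets. Now $x_t$ is fixed, and the signs $v_{j,i}$ are conditionally independent. By Hoeffding's inequality, at least $5n/16$ of them are conditionally uniform, except with probability $e^{-n/64}$. Each uniform sign has $v_{j,i}y_{j,i}\le0$ with probability at least $1/2$. By Hoeffding's inequality again, block $j$ is then locked except with probability $e^{-n/160}$. The two exceptions have total probability at most $1/(20(T+1))$.

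For fixed $t$, the events that $t$ lies in epoch $j$ are disjoint. A union bound over $t$ therefore proves the claim about the ideal run.

{\it Comparison.} Suppose the true run stays in the ball of radius $\rho$ and every ideal point is at the level of its epoch. By \eqref{eq:chain} and induction, the two runs coincide during the first $J_0$ epochs. Hence the output is at some level $j\le J_0$ with probability at least $1-\frac14-\frac1{10}-\frac1{10}>\frac12$.
\end{proof}

Both constructions below have the form
\begin{equation}\label{eq:local}
f_p=F+\sum_{j=1}^J\chi(Z_j)\,\phi_{p,j},\qquad
\phi_{p,j}(x)=\sum_{i=1}^n(a_{p,j,i}-v_{j,i})\,o_j(w_j,y_{j,i}).
\end{equation}
Here $\chi:\R\to[0,1]$ is a fixed $C^1$ function with $\chi=1$ on $(-\infty,2]$, $\chi=0$ on $[3,\infty)$ and $|\chi'|\le2$. The functions $Z_j$ do not depend on $p$, so $\frac1P\sum_pf_p=F$ by Lemma \ref{lem:share}(i).

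\subsection{Analysis for Convex Cases}
We first construct one link. For $u\in\R$ and $e\in\R^n$ let
\[
H(u,e)=\max\Big\{\lambda u+\langle\xi,e\rangle-\frac{2\|\xi\|_1}{\sqrt n}-\frac{\lambda^2+\|\xi\|^2}2\ :\ 0\le\lambda\le1,\ \|\xi\|_\infty\le\frac{8(1-\lambda)}{\sqrt n}\Big\}.
\]
For $c\ge0$ and $b\in\R$ let
\[
\psi_c(b)=\max_{|\xi|\le c/\sqrt n}\Big\{\xi b-\frac{2|\xi|}{\sqrt n}-\frac{\xi^2}2\Big\},\qquad\psi=\psi_8 .
\]
These functions are nonnegative, and each is the conjugate of a $1$-strongly convex function. So they are convex and $1$-smooth, and their gradients are the maximizers. Also $|\psi'|\le8/\sqrt n$, and $\psi$ vanishes on $[-2/\sqrt n,2/\sqrt n]$.

\begin{lem}\label{lem:link}
(a) If $u<\frac8{\sqrt n}\sum_i(|e_i|-\frac{10}{\sqrt n})_+$, then $H(u,e)=\sum_i\psi(e_i)$.

(b) If $v\in\{\pm1\}^n$ and $0\le\zeta\le4$, then $\nabla H\big(\frac12,-(2+\zeta)v/\sqrt n\big)=\big(\frac12,-\zeta v/\sqrt n\big)$.
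\end{lem}
\begin{proof}
Maximizing over $\xi$ leaves $\lambda u-\lambda^2/2+\sum_i\psi_{8(1-\lambda)}(e_i)$. Its derivative in $\lambda$ is
\[
u-\lambda-\frac8{\sqrt n}\sum_i\Big(|e_i|-\frac{10-8\lambda}{\sqrt n}\Big)_+ .
\]
Under the hypothesis of (a) this is negative on $[0,1]$, so $\lambda=0$ is optimal. In (b), the stated pair is the unconstrained maximizer, and it is feasible.
\end{proof}

Fix integers $h\ge2$ and $\nu\ge1$. Put
\[
J_0=\nu h,\qquad J=J_0+h,\qquad z_j=(1-1/h)^{j-J},\qquad\alpha=23h/2 .
\]
Then $z_j\ge1$ for $j\le J$. Since $(1-1/h)^{-h}\le4$, we have $z_0^2\le16^{\nu+1}$. By continuity there is $\mu_0>0$ with
\begin{equation}\label{eq:mu}
\mu_0(\alpha+\beta)=\frac1{2(h-1)},\qquad\text{where }\beta=\frac{\alpha-2}{1+\mu_0}.
\end{equation}
As $0<\beta\le\alpha$, we get $\mu_0\ge1/(46h^2)$. With the constant $w_{J+1}=\alpha z_{J+1}$, define
\[
F(x)=\frac{\mu_0}2\|x\|^2-\frac{z_0w_1}2+\sum_{j=1}^Jz_j^2\,H\Big(\frac{w_j-w_{j+1}}{z_j}-11,\ \frac{y_j-w_jv_j/\sqrt n}{z_j}\Big).
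\]

\begin{lem}\label{lem:F}
$F$ is $7$-smooth and $\mu_0$-strongly convex, with $\|x_*\|^2\le265h^3z_0^2$ and $F(0)-F(x_*)\le6hz_0^2$. If all blocks $j>J_0$ are idle at $x$, then $F(x)-F(x_*)\ge h$.
\end{lem}
\begin{proof}
The linear part of the map $x\mapsto(w_j-w_{j+1},\,y_j-w_jv_j/\sqrt n)_j$ has squared norm at most $4+2$, and $\mu_0\le1$. This gives smoothness. Strong convexity is clear.

We claim that $x_*$ is given by $w_j=\alpha z_j$ and $y_j=\beta z_jv_j/\sqrt n$, with all other coordinates zero. Put $\zeta=\alpha-\beta-2=\mu_0\beta\le1/2$. At this point the arguments of each link are those of Lemma \ref{lem:link}(b). Therefore
\[
\nabla_{y_j}F=\frac{z_j(\mu_0\beta-\zeta)v_j}{\sqrt n}=0,\qquad
\partial_{w_j}F=-\frac{z_{j-1}}2+z_j\Big(\frac12+\zeta+\mu_0\alpha\Big)=0 .
\]
The last equality uses $z_{j-1}=z_jh/(h-1)$ and \eqref{eq:mu}. This proves the claim.

It follows that $\|x_*\|^2\le2\alpha^2\sum_{j=1}^Jz_j^2\le2\alpha^2hz_0^2\le265h^3z_0^2$. Lemma \ref{lem:link}(a) gives $F(0)=0$, and $H\ge0$ gives $F(x_*)\ge-\alpha z_0z_1/2\ge-6hz_0^2$. If the last $h$ blocks are idle, strong convexity gives $F(x)-F(x_*)\ge\frac{\mu_0}2h(\alpha-1)^2\ge121h/92$.
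\end{proof}

We now specify the local functions \eqref{eq:local}. Let $\rho\ge1$, $s_*>0$ and $s_j=s_*/z_j^2$. Let $\delta_j(x)$ be the distance from $(w_j,y_j)$ to the cube $[-1/\sqrt n,1/\sqrt n]^{n+1}$. Its square is $C^1$, with gradient of norm $2\delta_j$. Set
\[
o_j(w,y)=\frac{z_j^2}2\Big[\psi\Big(\frac{y-w/\sqrt n}{z_j}\Big)-\psi\Big(\frac{y+w/\sqrt n}{z_j}\Big)\Big],\qquad
Z_j=\frac{\sum_{l>j}\delta_l^2}{1+\delta_j^2}+\frac{\delta_j^2}{\rho^2}.
\]

\begin{lem}\label{lem:locked}
This instance is a locked chain.
\end{lem}
\begin{proof}
Let $x$ be at level $j$. For $l>j$, the arguments $(u,e)$ of link $l$ satisfy $u<0$ and $\|e\|_\infty<2/\sqrt n$. By Lemma \ref{lem:link}(a), this link vanishes near $x$. So do $\phi_{p,l}$ and $\delta_l$.

Let $(u,e)$ be the arguments of link $j$, and put $W=w_j/z_j$. Since $w_{j+1}>-1$, we have $u<W-10$. If $W>0$, then at least $n/8$ indices have $|e_i|\ge W/\sqrt n$, because block $j$ is locked. For either sign of $W$, therefore,
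\[
\frac8{\sqrt n}\sum_i\Big(|e_i|-\frac{10}{\sqrt n}\Big)_+\ge(W-10)_+>u .
\]
The hypothesis of Lemma \ref{lem:link}(a) is an open condition. So near $x$, link $j$ equals
\[
z_j^2\sum_i\psi\Big(\frac{y_{j,i}-v_{j,i}w_j/\sqrt n}{z_j}\Big)=\sum_i\big[b_j(w_j,y_{j,i})+v_{j,i}\,o_j(w_j,y_{j,i})\big],
\]
where $b_j$ is defined like $o_j$ with the difference replaced by a sum. As $Z_j(x)\le1$, we have $\chi(Z_j)=1$ near $x$. Adding $\phi_{p,j}$ thus replaces each $v_{j,i}$ by $a_{p,j,i}$.

In all remaining terms of $f_p$, put $\delta_l=0$ for $l>j$, which changes nothing near $x$. These terms then involve only the positions of blocks $1,\dots,j$ and the signs and shares of earlier blocks. Their gradient is the required $\Psi_{p,j}$.
\end{proof}

\begin{lem}\label{lem:var}
For all $x$,
\[
\frac1P\sum_p\|\nabla f_p(x)-\nabla F(x)\|^2=O\big(Ps_*\log^2(16\rho^2)\big).
\]
If instead we set every $Z_j=0$, the instance is still a locked chain and the bound is $O(Ps_*J)$.
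\end{lem}
\begin{proof}
From $|\psi'|\le8/\sqrt n$ we get $\|\nabla\phi_{p,j}\|\le8\sqrt2\,z_jA_{p,j}$. Since $\psi$ is $1$-smooth, $\nabla\phi_{p,j}$ is $2A_{p,j}$-Lipschitz. Both $\phi_{p,j}$ and its gradient vanish when $\delta_j=0$. With $B_{p,j}=12z_jA_{p,j}$, it follows that
\[
\|\nabla\phi_{p,j}\|\le B_{p,j}\min\{1,\delta_j\},\qquad
|\phi_{p,j}|\le B_{p,j}\min\{\delta_j,\delta_j^2\},\qquad
\frac1P\sum_pB_{p,j}^2\le144Ps_* .
\]
The gradients $\nabla\phi_{p,j}$ for different $j$ have disjoint supports. This proves the second bound, and the proof of Lemma \ref{lem:locked} applies unchanged when $Z_j=0$.

For the first bound, call $j$ {\it active} if $Z_j(x)\le3$. Only active indices contribute to $\nabla(f_p-F)(x)$. Put $\omega_j=\min\{1,\delta_j^2\}$ and $Q_j=1+\sum_{l>j}\delta_l^2$. For active $j$ we have $Q_j\le4+3\delta_j^2$ and $\delta_j^2\le3\rho^2$. Hence $Q_{j-1}\le16\rho^2$, and
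\[
\log\frac{Q_{j-1}}{Q_j}\ge\log\Big(1+\frac{\omega_j}7\Big)\ge\frac{\omega_j}8 .
\]
Telescoping from the first active index gives $U:=\sum_{j\text{ active}}\omega_j\le8\log(16\rho^2)$.

For active $j$ we also have $Q_j-1\le3(1+\delta_j^2)$ and $1+\delta_j^2\le4\rho^2$. Thus
\[
\|\nabla Z_j\|\le\frac{2\sqrt{Q_j-1}}{1+\delta_j^2}+\frac{2\delta_j(Q_j-1)}{(1+\delta_j^2)^2}+\frac{2\delta_j}{\rho^2}\le\frac{18}{\sqrt{1+\delta_j^2}},
\]
and so $|\phi_{p,j}|\,\|\nabla\chi(Z_j)\|\le36B_{p,j}\omega_j$. Consequently
\[
\|\nabla f_p-\nabla F\|\le\Big(\sum_{j\text{ active}}B_{p,j}^2\omega_j\Big)^{1/2}+36\sum_{j\text{ active}}B_{p,j}\omega_j .
\]
By Minkowski's inequality, the root mean square of this over $p$ is at most $12\sqrt{Ps_*}(\sqrt U+36U)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take $h=\lfloor N/1400\rfloor\ge2$. In the general convex case take $\nu=1$. In the strongly convex case take $\nu=\lfloor\log_{16}(\Delta/(24\varepsilon))\rfloor-1\ge1$. In both cases $\nu=\Theta(r)$ and $J=O(Nr)$.

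Let $\gamma^2=28\varepsilon/(Lh)$. Build the instance above with radius $\max\{1,\rho/\gamma\}$, using whichever variant in Lemma \ref{lem:var} has the smaller bound. Then replace $f_p(x)$ by $\frac{L\gamma^2}7f_p(x/\gamma)$. This multiplies function gaps by $4\varepsilon/h$ and squared gradients by $4L\varepsilon/(7h)$. A coordinatewise method of radius $\rho$ for the rescaled instance gives one of radius $\rho/\gamma$ for the original instance.

By Lemma \ref{lem:F}, the rescaled objective is $L$-smooth. In the general convex case its minimizer has squared norm at most $265\cdot256\cdot28\,h^2\varepsilon/L\le R^2$. In the strongly convex case its strong convexity parameter is at least $L/(322h^2)\ge\mu$, and its initial gap is at most $24\cdot16^{\nu+1}\varepsilon\le\Delta$. By Lemma \ref{lem:var}, its variance is $O(Ps_*\Lambda L\varepsilon/h)$. Since $s=N\V/(PL\varepsilon)$, this is at most $\V$ when $s_*=cs/\Lambda$ for a small absolute constant $c$. So every realization lies in the class.

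Split $[J_0]$ into $\nu$ groups of $h$ consecutive indices, counted backwards from $J_0$. In group $l$ we have $z_j^2\le16^{l+1}$. By \eqref{eq:theta}, monotonicity of $\theta$ and $\nu=\Theta(r)$,
\[
\sum_{j\le J_0}\theta(s_j)\ge h\sum_{l=1}^{\nu}\theta(16^{-l-1}s_*)=\Omega(\T(s/\Lambda)).
\]
Suppose $T+1$ is at most $c_0/4$ times the left side. Choose $n$ and $d$ large enough for Proposition \ref{prop:chain} to cover every such $T$. By that proposition and Lemmas \ref{lem:F} and \ref{lem:locked}, the output has gap at least $4\varepsilon$ with probability at least $1/2$. Hence some realization has expected gap at least $2\varepsilon$, and the method does not solve the class.
\end{proof}

\subsection{Analysis for Nonconvex Cases}
Fix a nondecreasing $C^2$ function $\Gamma$ that is $0$ on $(-\infty,0.9]$ and $1$ on $[0.95,\infty)$. Define
\[
u_0=1,\qquad u_{2j-1}=\tanh w_j,\qquad u_{2j}=\frac1n\sum_iv_{j,i}\tanh(\sqrt n\,y_{j,i}),
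\]
\[
F(x)=\frac12\|x\|^2-100\sum_{l=1}^{2J}\Gamma(u_{l-1})(1+u_l).
\]
In \eqref{eq:local}, take $s_j=s_*$ for all $j$, and
\[
o_j(w,y)=-\frac{100}n\,\Gamma(\tanh w)\tanh(\sqrt n\,y),\qquad Z_j=20\sum_{l>j}(w_l-1)_+^2 .
\]

\begin{lem}\label{lem:nc}
This instance is a locked chain, and its variance is $O(Ps_*)$ at every point. The function $F$ is $L_0$-smooth for an absolute constant $L_0$, and it has a minimizer with $F(0)-F(x_*)\le400J$. If block $J$ is idle at $x$, then $\|\nabla F(x)\|^2\ge1/80$.
\end{lem}
\begin{proof}
Each $u_l$ has value, gradient and Hessian of norm at most one. Each coordinate occurs in at most two terms of the sum. This gives smoothness. Also $F$ is coercive, $F(0)\le0$ and $F\ge-400J$.

{\it Locked chain.} At level $j$ we have $u_{2j}\le7/8$, and $u_l\le\tanh1$ for $l>2j$. Both bounds are below $0.9$. So near $x$ the terms of $F$ with $l>2j$ vanish, and so does $\phi_{p,j'}$ for $j'>j$. The idle blocks contribute nothing to any $Z_{j'}$, and $Z_j=0$ near $x$. The term $l=2j$ of $F$ is $-100\Gamma(\tanh w_j)+\sum_iv_{j,i}o_j(w_j,y_{j,i})$. Adding $\phi_{p,j}$ gives \eqref{eq:chain}.

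{\it Variance.} If $\tanh w_j\le0.9$, then $\phi_{p,j}$ and its gradient vanish. If $\tanh w_j>0.9$, then $w_j>1.47$, so $Z_{j'}>3$ for every $j'<j$. Thus at most one index $j$, the same for all $p$, contributes to $\nabla(f_p-F)$. For this index, $|\phi_{p,j}|$ and $\|\nabla\phi_{p,j}\|$ are $O(A_{p,j})$. Moreover $\|\nabla Z_j\|=\sqrt{80Z_j}\le16$ when $Z_j\le3$. Lemma \ref{lem:share}(i) gives the bound.

{\it Large gradient.} If block $J$ is idle, there is a first $l\ge1$ with $u_l<0.95$, and $\Gamma(u_{l-1})=1$. Write $u_l=\frac1m\sum_{i=1}^m\tanh Y_i$. Here either $m=1$ and $Y_1=w_j$, or $m=n$ and $Y_i=\sqrt n\,v_{j,i}y_{j,i}$. Up to sign, the corresponding partial derivatives of $F$ are
\[
\frac{Y_i-b(1-\tanh^2Y_i)}{\sqrt m},\qquad b=100\big[1+\Gamma'(u_l)(1+u_{l+1})\big]\ge100,
\]
where the term with $\Gamma'$ is absent if $l=2J$. Let $f$ be the fraction of indices with $\tanh Y_i\le0.975$. Then $0.95>u_l\ge0.975-1.975f$, so $f>1/80$. For each such index the numerator is at most $-1$. This is clear if $Y_i\le-1$. Otherwise $Y_i\le2.2$ and $1-\tanh^2Y_i\ge0.049$, so the numerator is at most $2.2-4.9$. Hence $\|\nabla F\|^2\ge f$.
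\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:nc}]
Choose $\gamma$ with $(L\gamma/L_0)^2=320\varepsilon$, and replace $f_p(x)$ by $\frac{L\gamma^2}{L_0}f_p(x/\gamma)$. The new objective is $L$-smooth. Its initial gap is at most $128000L_0J\varepsilon/L$, and its variance is $O(Ps_*\varepsilon)$. Take $J=\lfloor N/(128000L_0)\rfloor\ge2$ and $s_*=cs$ for a small absolute constant $c$. Then every realization lies in the class.

Apply Proposition \ref{prop:chain} with radius $\rho/\gamma$, with $J_0=J-1$, and with $n$ and $d$ large enough. If $T+1\le\frac{c_0}4(J-1)\theta(cs)$, the output has squared gradient norm at least $4\varepsilon$ with probability at least $1/2$. The method then fails on some realization. By \eqref{eq:theta}, $(J-1)\theta(cs)=\Omega(\T(s))$.
\end{proof}

\subsection{Analysis of the Critical Density}
\begin{proof}[Proof of Corollary \ref{cor}]
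In all three classes $\T(s)=O(Nrq^{-1}\log P)$. We show that the lower bounds have the same order, whatever the value of $\rho$.

In the nonconvex class, $s=1/(P\varepsilon)\ge P$. In the general convex class, $s/\Lambda\ge s/N=1/(P\varepsilon)\ge P$. In the strongly convex class, $s/\Lambda\ge1/(P\varepsilon r)\ge\varepsilon^{-1/2}/r$. For small $\varepsilon$ this gives $2^{-l}s/\Lambda\ge\varepsilon^{-1/4}\ge\sqrt P$ for all $l\le r/8$. So each lower bound is $\Omega(Nrq^{-1}\log P)$.

It follows that $O(M)$ iterations are attainable exactly when $q=\Omega(Nr\log P/M)$. Substituting the values of $N$, $M$ and $r$ gives the last row of Table \ref{tab}.
\end{proof}

\end{document}
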